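# A Short Proof of Robust Attribute Inference by Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a Boolean function of $n$ attributes depends on only $d$ of them. One may try to identify these by ranking all attributes according to the number of differently labeled pairs of examples they distinguish. Arpe and Reischuk proved that this succeeds for every input distribution satisfying a gap condition, even if a constant fraction of the attribute values is wrong.

We give a short proof of their theorem. Up to a term common to all attributes, the number of distinguished pairs is a Lipschitz function of two relative frequencies. One application of the tail bound for the binomial distribution then handles sampling error and noise together, without any case distinction. The proof also lowers the leading constant in the sample size from $48$ to $3$.

## 1 Introduction

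When data are described by many attributes, their classification is often determined by a few. To find these, one can count for each attribute the pairs of examples that differ both in that attribute and in their label, and then select the attributes with extreme counts. Two questions arise:

1. How many random examples are needed before the counts appear in the right order?
2. How many wrong attribute values can this order survive?

The counts originate in the greedy set cover approach of Akutsu and Bao [1], whose average case behavior was studied by Akutsu, Miyano, and Kuhara [2]. Arpe and Reischuk [5] replaced the greedy iteration by a single ranking. Their main theorem [5, Theorem 8] addresses both questions for arbitrary input distributions.

The difficulty is that pairs of examples overlap, so a count is not a sum of independent terms. In [5], the count is written as a quadratic form in four frequencies. Each frequency is estimated by one of two Chernoff bounds, and the errors are combined in a five-part case analysis involving several maximization problems [5, Lemma 2]. A second perturbation argument accounts for the noise [5, Lemma 7]. One could instead invoke concentration theorems for U-statistics [8] or for functions with bounded differences [9], but this leaves the treatment of the dependence to the cited theorem.

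The proof given here removes the dependence by an identity and needs only the tail bound for coin flips. Section 2 fixes the model. In Section 3, we show that the ranking is determined by how often each attribute equals $1$ and how often it differs from the label. In Section 4, we estimate these frequencies and obtain the theorem, together with its noise-free version [5, Theorem 3].

The identity itself is folklore. It expresses that the symmetric difference of two cuts is a cut, and it is an instance of the pair counting used to compare partitions (see Rand [10]). The closest later work is the Fourier analysis of the greedy algorithm by Arpe and Reischuk [6], extended to noisy data in Arpe's dissertation [4]. For the uniform distribution, our identity relates the expected counts to the squared first-level Fourier coefficients, and the credit for this connection belongs to those works. The point here is to apply the identity to the disturbed sample itself. Our detailed comparison is with [5]; we have not examined the proofs in [4, 6].

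## 2 Preliminaries

Let $f:\{0,1\}^n\to\{0,1\}$. An attribute is *relevant* if $f$ depends on it. We write $V^+$ and $V^-$ for the sets of indices of the relevant and the irrelevant attributes, and $d=|V^+|$. Both sets are assumed to be nonempty, since otherwise there is nothing to infer.

Draw $x\in\{0,1\}^n$ according to an arbitrary distribution $p$, and let $y=f(x)$. Let $\hat x$ be a corrupted copy of $x$ with
$$\Pr(\hat x_i\ne x_i)=\delta_i\qquad(i=1,\dots,n).$$
A *disturbed sample* $T$ of size $m$ consists of $m$ independent copies $(\hat x(k);y(k))$ of $(\hat x;y)$. This includes the model of [5], in which the attributes are flipped independently. We need no independence within an example.

The *edge set* of attribute $i$ is
$$\hat S_i=\bigl\{\{k,l\}\;\big|\; y(k)\neq y(l)\text{ and }\hat x_i(k)\ne\hat x_i(l)\bigr\}.$$
On input $(T,d)$, the algorithm TARGET RANKING outputs the $d$ attributes with the largest edge sets, and MODEST TARGET RANKING outputs the $d$ attributes with the smallest ones. Ties are broken arbitrarily. An algorithm is *successful* if its output is exactly the set of relevant attributes.

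For two random bits $A,B$ with joint probabilities $q_{ab}=\Pr(A=a\wedge B=b)$, define
$$\alpha(A,B)=q_{00}q_{11}+q_{10}q_{01}.$$
The parameters used in [5] are $\alpha_i=\alpha(x_i,y)$. They refer to the undisturbed distribution.

The same expression counts edges. An edge of $\hat S_i$ joins either two examples with $(\hat x_i,y)$-values $(0,0)$ and $(1,1)$, or two examples with values $(1,0)$ and $(0,1)$. Thus, for a fixed sample and a uniformly random index $K\in\{1,\dots,m\}$,
$$|\hat S_i|/m^2=\alpha\bigl(\hat x_i(K),y(K)\bigr).\tag{1}$$

## 3 From Edges to Frequencies

Let $g(t)=t(1-t)$. For $s,t\in[0,1]$, we have
$$|g(s)-g(t)|=|s-t|\cdot|1-s-t|\le|s-t|.\tag{2}$$

**Lemma 1** *Any two random bits $A,B$ satisfy*
$$2\alpha(A,B)=g\bigl(\Pr(A=1)\bigr)+g\bigl(\Pr(B=1)\bigr)-g\bigl(\Pr(A\ne B)\bigr).$$

**Proof:** The right hand side is
$$(q_{10}+q_{11})(q_{00}+q_{01})+(q_{01}+q_{11})(q_{00}+q_{10})-(q_{10}+q_{01})(q_{00}+q_{11}),$$
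which expands to $2q_{00}q_{11}+2q_{10}q_{01}$. □

Put
$$u_i=\Pr(x_i=1)\qquad\text{and}\qquad v_i=\Pr(x_i\ne y).$$
Let $\hat u_i$ and $\hat v_i$ be the fractions of examples in $T$ with $\hat x_i(k)=1$ and with $\hat x_i(k)\neq y(k)$, respectively. Apply Lemma 1 to the distribution and, by (1), to the sample. When two attributes are compared, the term belonging to the label cancels:
$$2(\alpha_i-\alpha_j)=g(u_i)-g(v_i)-g(u_j)+g(v_j),\tag{3}$$
$$2\bigl(|\hat S_i|-|\hat S_j|\bigr)/m^2=g(\hat u_i)-g(\hat v_i)-g(\hat u_j)+g(\hat v_j).\tag{4}$$

## 4 Robust Inference

### 4.1 The Chernoff–Hoeffding Bound

The following is the only result that we use without proof.

**Fact 1 ([8, Theorem 1])** If $Z$ is the average of $m$ independent, identically distributed random bits, then for all $t>0$,
$$\Pr\bigl(|Z-\mathrm E Z|\ge t\bigr)\le 2e^{-2t^2m}.$$

### 4.2 Ranking Strategies

**Theorem 1** *Let $0\le\delta<\varepsilon/2$, and let $\delta_i\le\delta$ for all $i$. With probability at least*
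$$1-4n\,e^{-(\varepsilon-2\delta)^2m/2},$$
*we have $|\hat S_i|>|\hat S_j|$ for all $i,j$ with $\alpha_i-\alpha_j\ge\varepsilon$.*

**Proof:** Since $\hat x_i$ differs from $x_i$ with probability at most $\delta$,
$$|\mathrm E\hat u_i-u_i|\le\delta\qquad\text{and}\qquad|\mathrm E\hat v_i-v_i|\le\delta.$$
Apply Fact 1 with $t=\varepsilon/2-\delta$ to the $2n$ averages $\hat u_i,\hat v_i$. By the union bound, with at least the stated probability,
$$|\hat u_i-u_i|<\varepsilon/2\quad\text{and}\quad|\hat v_i-v_i|<\varepsilon/2\qquad\text{for all }i.\tag{5}$$
By (2), each of the four terms on the right of (4) then differs by less than $\varepsilon/2$ from its counterpart in (3). Hence (4) is positive whenever (3) is at least $2\varepsilon$. □

The main theorem of [5] is the case $\delta=\varepsilon/12$. We state it with the improved constants.

**Theorem 2** *Let $c,\varepsilon>0$, and let $T$ be a disturbed sample for $f$ with $\delta_i\le\varepsilon/12$ for all $i$ and*
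$$m\ge3\,\varepsilon^{-2}\bigl((c+1)\ln n+\ln4\bigr).$$

*(a) If $\min_{i\in V^+}\alpha_i-\max_{j\in V^-}\alpha_j\ge\varepsilon$, then* TARGET RANKING *is successful on $(T,d)$ with probability at least $1-n^{-c}$.*

*(b) If $\min_{j\in V^-}\alpha_j-\max_{i\in V^+}\alpha_i\ge\varepsilon$, then* MODEST TARGET RANKING *is successful on $(T,d)$ with probability at least $1-n^{-c}$.*

**Proof:** For $\delta=\varepsilon/12$, the conclusion of Theorem 1 fails with probability at most
$$4n\,e^{-25\varepsilon^2m/72}\le4n\,e^{-\varepsilon^2m/3}\le n^{-c}.$$
If it holds, then every relevant attribute has a strictly larger edge set than every irrelevant one in (a), and a strictly smaller one in (b). □

Theorem 8 of [5] takes $\varepsilon$ to be the minimum of $2/5$ and the gap in (a) or (b). It assumes $\delta_i\le\varepsilon/12$ and $m\ge48\,\varepsilon^{-2}((c+1)\ln n+\ln9)$. Theorem 3 of [5] takes the minimum with $1/5$ instead, and assumes $\delta_i=0$ and $m\ge12\,\varepsilon^{-2}((c+1)\ln n+\ln8)$. Both are therefore contained in Theorem 2.

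### 4.3 Other Noise Models

The proof is complete at this point. We add two variations.

**• Dependence between examples**

The argument in [5] uses only that the undisturbed examples are independent and that the number of flips of attribute $i$ is binomially distributed with parameters $m$ and $\delta_i\le\varepsilon/12$. Our argument also yields the bound of [5] under these assumptions alone.

Apply Fact 1 with $t=\varepsilon/4$ to the $2n$ frequencies of the undisturbed sample, and with $t=\varepsilon/6$ to the $n$ fractions of flipped entries. If none of these deviations occurs, the flips move each frequency by less than $\varepsilon/12+\varepsilon/6=\varepsilon/4$, so (5) holds. The failure probability is at most $6n\,e^{-\varepsilon^2m/18}$, which is below $n^{-c}$ for $m\ge48\,\varepsilon^{-2}((c+1)\ln n+\ln9)$.

**• Equal noise rates**

Suppose that, in the model of Section 2, the flips are independent of $x$ and $\delta_1=\dots=\delta_n=\delta<1/2$. Passing from $x$ to $\hat x$ then multiplies $u_i-\frac12$ and $v_i-\frac12$ by $1-2\delta$. This is the familiar damping of Fourier coefficients by attribute noise (see [3, 7]). Since $g(t)=\frac14-(t-\frac12)^2$, all differences (3) are multiplied by $(1-2\delta)^2$.

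The proof of Theorem 1 does not use that $y$ is a function of $x$, so we may apply it to $(\hat x;y)$ regarded as noise-free data. Under the respective gap conditions, conclusions (a) and (b) thus hold for every $\delta<1/2$, provided that
$$m\ge2\,(1-2\delta)^{-4}\varepsilon^{-2}\bigl((c+1)\ln n+\ln4\bigr).$$

## 5 Conclusions and Further Research

The order of the edge sets depends on a sample only through $2n$ relative frequencies. Robustness of the ranking follows because sampling and noise move these frequencies only slightly. Besides shortening the proof, this reduces the sample bound of [5, Theorem 8] by a factor of at least $16$. Theorem 1 also permits every noise rate below $\varepsilon/2$ in place of $\varepsilon/12$, at a correspondingly larger sample size.

Lemma 1 relies on attributes and labels having two values. It would be interesting to find an equally economical description of the ranking for larger alphabets.
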